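# P-CLASSIC from random worlds: A limit law for description logics with bounded roles

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic knowledge base can specify a distribution completely, using independence assumptions, or it can state partial statistics and leave the rest to a principle of indifference. P-CLASSIC takes the first route. The random-worlds method takes the second, but its maximum-entropy theory was developed only for unary vocabularies. In this paper, we connect the two. We consider knowledge bases with general terminological axioms, inverse roles, number restrictions, ground facts and linear statistical constraints, in which each individual is related to a bounded number of others. We prove that the probability of any first-order sentence in a uniformly random model of size $N$ converges along each of finitely many residue classes of $N$, whenever large models exist in that class. In the limit, concept frequencies are those of a mixture of P-CLASSIC knowledge bases over a refined vocabulary, which maximize first the number of links and then an entropy. Conversely, every P-CLASSIC knowledge base with rational parameters arises as a random-worlds limit. When the maximizers agree on a concept, its degree of belief is a computable algebraic number. All the limits can be approximated if Schanuel's conjecture holds. Without the bound on roles, the limit law fails.

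## 1 Introduction

Much of what an agent knows is statistical, and its statistics are rarely complete. To answer a query, it must fill the gaps. One way is to impose enough independence assumptions to determine a single distribution. Another is to regard all the worlds that agree with the available knowledge as equally likely.

Koller, Levy and Pfeffer (1997) followed the first approach in P-CLASSIC. A knowledge base in their language is a collection of *p-classes*. Each is a Bayesian network that chooses the properties of an individual, the number of its fillers for each role, and the p-class of those fillers. The fillers are then generated independently. This assumption makes inference efficient, but the authors point out its costs. A role with several fillers rules out finite models, and an axiom that requires some filler to have a given property cannot in general be asserted. Ground facts are also left out.

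The second approach is the *random-worlds method* (Bacchus *et al.* 1996). The degree of belief in a sentence is the fraction of the models of size $N$ that satisfy it, in the limit of large $N$. Any axiom may be asserted, and no independence is postulated. For unary vocabularies, Grove, Halpern and Koller (1994) showed that these degrees of belief are governed by maximum entropy, and they suggested that the connection is lost once relations are allowed. Indeed, with a single binary predicate, the limits may fail to exist and cannot in general be approximated when they do (Grove *et al.* 1996).

In this paper, we show that description logic avoids this breakdown, provided that the number of fillers is bounded for every role and its inverse. Our knowledge bases include all sentences of two-variable logic with counting, under this bound, together with linear statistical constraints. We obtain three main results.

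First, degrees of belief exist for all first-order queries, up to a periodic dependence on $N$. We make no assumption that the entropy has a unique or nondegenerate maximum.

Second, the limiting worlds are described by P-CLASSIC. They form a mixture of P-CLASSIC knowledge bases with hidden properties and subroles, selected by a finite-dimensional maximization. Every P-CLASSIC knowledge base with rational parameters can also be recovered from statistics that say nothing about the independence of fillers. That independence is thus a consequence of indifference.

Third, the maximizing knowledge bases can be computed. This gives the exact degree of belief in any concept on which they agree. For the remaining queries we give an approximation algorithm that is conditional on the decidability of the real exponential field.

The main difficulty lies in ties. Entropy estimates the number of worlds only up to a subexponential factor. Such factors decide how probability is divided among maximizers, and whether a few exceptional individuals exist. We do not calculate them. Instead, we prove that every positive multiple sum of factorial terms is approximated, with arbitrarily small relative error, by a function definable from arithmetic and exponentiation. Ratios of such functions cannot oscillate.

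Several earlier works are close to ours. The colored matchings, the entropy and the branching processes that we use come from Bordenave and Caputo (1), extended to marked graphs by Delgosha and Anantharam (2019). Their estimates locate the probable neighborhood statistics but do not resolve ties. Lynch (2005) and Koponen (2012) proved first-order limit laws for graphs with prescribed degrees and with bounded maximum degree. Regular graphs and Koponen's classes each correspond to one knowledge base in our language. For two-variable logic with counting, Kopczyński and Tan (2015) showed that the sizes of models are eventually periodic, and Kuželka (2021) showed how to count the models of a given size. Asymptotics of factorial sums with balanced numerators and denominators were studied by Garoufalidis (2009) and Garrabrant and Pak (2014); our sums need not be balanced. Finally, our integration lemma adapts an idea of Rosenlicht (1983) to families with parameters. It is a relative-error counterpart of the definable volume estimates of Karpinski and Macintyre (1997).

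(1) Bordenave and Caputo (2015).

## 2 The Language

We first describe the concepts, and then the statements that a knowledge base can make about them.

### 2.1 The Description Logic

A vocabulary has finitely many primitive concepts $A$ and roles $R$. We write $R^-$ for the inverse of $R$. A *role expression* $S$ is a Boolean combination of roles and inverse roles that is false of every pair for which they are all false. Concepts are given by

$$C,D\;\to\;A\;\mid\;\mathsf{Self}(R)\;\mid\;\neg C\;\mid\;C\sqcap D\;\mid\;(\ge n\;S.C).$$

An individual $u$ satisfies $\mathsf{Self}(R)$ if $R(u,u)$ holds. It satisfies $(\ge n\;S.C)$ if at least $n$ of its $S$-fillers satisfy $C$. The universal concept, disjunction, $\exists S.C$, $\forall S.C$ and upper number restrictions are abbreviations. The finite-valued attributes of P-CLASSIC are represented by one primitive concept per value. The *depth* of a concept is the nesting depth of its number restrictions.

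Two distinct individuals are *neighbors* if some role relates them in either direction.

### 2.2 The Statistical Component

Let $\#C$ be the number of individuals in $C$. A *constraint* is an inequality

$$a_1\,\#C_1+\dots+a_k\,\#C_k\ge a_0$$

with rational coefficients. A *statistical knowledge base* $\Gamma$ consists of a Boolean combination of constraints and a bound $b$ on the number of neighbors of each individual.

An axiom $C\sqsubseteq D$ is expressed by $\#(C\sqcap\neg D)=0$. The statement that between 70% and 80% of the $C$'s are $D$'s is a pair of constraints, as in (Peñaloza and Potyka 2017). A named individual is a concept $A$ with $\#A=1$, so ground facts can be written as axioms.

Given the bound, every sentence of two-variable logic with counting can be expressed too. By induction, every formula with at most one free variable $u$ is a Boolean combination of constraints and concepts applied to $u$. For $\exists^{\ge n}v\,\psi(u,v)$, distinguish cases according to the subformulas in which $v$ is not free. There are at most $b+1$ witnesses equal or adjacent to $u$, and concepts can count them. The other witnesses are the members of some concept $C$ that are neither equal nor adjacent to $u$. Their number is $\#C$ minus another such local count, so finitely many cases suffice.

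## 3 Semantics

**Definition 3.1:** A *world* of size $N$ for $\Gamma$ is an interpretation with domain $\{1,\dots,N\}$ that satisfies $\Gamma$, including its bound. If there is such a world, $\Pr_N(\varphi\mid\Gamma)$ is the fraction of them that satisfy $\varphi$. A residue class is *live* if there are worlds of every sufficiently large size in that class. ∎

Some dependence on residues is unavoidable. If $\Gamma$ says that all individuals but at most one are paired off, then the existence of an unpaired individual depends on the parity of $N$. Our first theorem says that nothing worse can happen. The proofs for this section and the next are in the appendices.

**Theorem 3.2:** *For every statistical knowledge base $\Gamma$ and first-order sentence $\varphi$, there is an integer $m$ such that each residue class modulo $m$ either is live or contains only finitely many sizes of worlds, and $\Pr_N(\varphi\mid\Gamma)$ converges along each live class. The integer $m$ and the live classes are computable.*

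To describe the limit, we classify individuals by their surroundings. Fix $r\ge1$ at least as large as the depth of every concept in $\Gamma$. For neighbors $u,v$, let $\rho(u,v)$ be the set of roles and inverse roles that hold of $(u,v)$. Let $c_0(u)$ list the primitive and $\mathsf{Self}$ concepts true of $u$, and put

$$c_{i+1}(u)=\Big(c_i(u),\ \text{the multiset of pairs }(\rho(u,v),c_i(v))\text{ over neighbors }v\Big).$$

The *type* of $u$ is $c_r(u)$. It determines all concepts of depth at most $r$. Only finitely many types occur under the bound $b$, and they can be listed by inspecting neighborhoods of radius $r$.

Each neighbor $v$ gives $u$ a *port* of *kind* $e=(c_{r-1}(u),\rho(u,v),c_{r-1}(v))$. The corresponding port of $v$ has the *reverse* kind $\bar e$. Let $d_{te}$ be the number of ports of kind $e$ in type $t$. For a vector $x$ indexed by types, put

$$L_e(x)=\sum_t d_{te}\,x_t .$$

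Every distribution $x$ on types with $L_e(x)=L_{\bar e}(x)$ for all $e$ defines a P-CLASSIC knowledge base $\Delta_x$. Its roles are the kinds $e$ with $L_e(x)>0$. It has a root p-class $P^*$ and a p-class $P_e$ for each role. In each network, a hidden node TYPE determines all the other nodes:

| | in $P^*$ | in $P_e$ |
|---|---|---|
| $\Pr(\text{TYPE}=t)$ | $x_t$ | $d_{t\bar e}\,x_t/L_e(x)$ |
| NUMBER$(f)$ | $d_{tf}$ | $d_{tf}-1$ if $f=\bar e$, otherwise $d_{tf}$ |
| PC$(f)$ | $P_f$ | $P_f$ |

We read the tree generated by $\Delta_x$ as an interpretation of the original vocabulary. The type of an individual gives its primitive and $\mathsf{Self}$ concepts. A link of kind $(c,\rho,c')$ relates its two ends by the roles in $\rho$. Let $\Pr_x(C)$ be the probability that the root satisfies $C$.

**Definition 3.3:** For a live class $a$, let $\Pi_a$ be the set of limit points of the type distributions of worlds whose sizes tend to infinity in that class. Put $w_t=1/\prod_e d_{te}!$ and

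$$D(x)=\sum_eL_e(x),\qquad H(x)=\sum_t x_t\log\frac{w_t}{x_t}+\frac12\sum_eL_e(x)\log L_e(x).$$

The *maximum-entropy set* $\mathcal M_a$ consists of the points that maximize $H$ among the maximizers of $D$ on $\Pi_a$. ∎

Here $D$ is the mean number of neighbors. It takes priority because each additional link multiplies the number of worlds by a factor of order $N$. When there are no roles, $H$ is the ordinary entropy.

**Theorem 3.4:** *For every statistical knowledge base $\Gamma$ there is a computable $m$ with the following properties. All sufficiently large worlds have sizes in live classes modulo $m$. For each live class $a$, there is a probability measure $\nu_a$ on $\mathcal M_a$ such that, for all concepts $C_1,\dots,C_k$, the vector $(\#C_i/N)_{i\le k}$ in a uniformly random world converges in distribution along $a$ to $(\Pr_x(C_i))_{i\le k}$, where $x$ has law $\nu_a$.*

In particular, if individuals $u_1,\dots,u_k$ are drawn uniformly and independently, then

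$$\Pr\nolimits_N\big(C_1(u_1)\wedge\dots\wedge C_k(u_k)\mid\Gamma\big)\;\longrightarrow\;\int\prod_i\Pr\nolimits_x(C_i)\,d\nu_a(x).$$

For $k=1$, we call this limit the *degree of belief* in the concept. The concepts may be much deeper than anything mentioned in $\Gamma$.

For the converse, let $\Delta$ be a P-CLASSIC knowledge base with rational parameters, p-classes $\mathcal P$, root p-class $P^*$ and filler bounds $b_R$. A *local description* $\omega$ specifies the primitive concepts, the attribute values and the numbers of fillers. Let $N_P(\omega)$ be its probability in p-class $P$. Introduce a primitive concept for each p-class, and let $\Gamma_\Delta$ say:

1. The p-classes partition the domain into equal parts.
2. $\#(P\sqcap\omega)=N_P(\omega)\,\#P$ for all $P$ and $\omega$.
3. $P\sqcap\omega\sqsubseteq\forall R.P'$, where $P'$ is the value of PC$(R)$ given $P$ and $\omega$.
4. No individual is its own filler, and two individuals are related by at most one role, in one direction.
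5. For each $R$, every individual has at most $\beta=|\mathcal P|\max_R b_R$ fillers for $R^-$.

The bound of $\Gamma_\Delta$ is $\sum_R(b_R+\beta)$, which these statements already imply.

**Theorem 3.5:** *$\Gamma_\Delta$ has worlds of every sufficiently large size for which the counts in (1) and (2) are integers. For every* P-CLASSIC *description $C$, the proportion $\#(P^*\sqcap C)/\#P^*$ in a uniformly random world converges in probability to the probability that $\Delta$ assigns to $C$.*

Thus, even when $\Delta$ has no finite model, almost every large world with its local statistics is an approximate one.

## 4 Inference Algorithm

The definition of $H$ involves logarithms, so it is not obvious that its maxima can be compared exactly. Two observations make this possible. The set $\Pi_a$ is a finite union of rational simplices. Moreover, on the faces where $D$ is maximal, both the critical points of $H$ and the values of $\exp H$ at those points have algebraic descriptions. The resulting algorithm is shown in Figure 1.

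```
ALGORITHM ComputeBelief(C, Γ)
  list the types and port kinds of Γ
  compute m, the live classes, and the simplices of each Π_a
  for each live class a do:
    find the faces on which D is maximal
    write polynomial conditions for the critical points of H on them
    compare critical values to obtain a formula defining M_a
    expand Δ_x to the depth of C to obtain a formula for Pr_x(C)
    output the infimum and supremum of Pr_x(C) over M_a
```
Figure 1: Algorithm **ComputeBelief**

**Theorem 4.1:** *For each live class, **ComputeBelief** returns two algebraic numbers between which the degree of belief in $C$ lies. If $\Pr_x(C)$ is constant on $\mathcal M_a$, in particular if $\mathcal M_a$ is a single point, both numbers equal the degree of belief.*

For other queries, we need the first-order theory of $\mathbb R_{\exp}=(\mathbb R,<,+,\cdot,\exp)$. Macintyre and Wilkie (1996) showed that it is decidable if Schanuel's conjecture is true. The next theorem is our only conditional result.

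**Theorem 4.2:** *If the theory of $\mathbb R_{\exp}$ is decidable, then there is an algorithm that, given $\Gamma$, $\varphi$ and a rational $\varepsilon>0$, computes the limits in Theorem 3.2 to within $\varepsilon$.*

As an example, suppose that everyone has exactly one mentor and is the mentor of exactly one person. Add the axiom $\mathsf{novice}\sqsubseteq\forall\mathit{mentor}.\neg\mathsf{novice}$. There are $N!\binom{N-j}{j}$ worlds with $j$ novices. This number is concentrated near $j=\alpha N$, where $(1-2\alpha)^2=\alpha(1-\alpha)$. The degree of belief in $\mathsf{novice}$ is therefore $(5-\sqrt5)/10\approx0.276$.

Now replace the axiom by $\mathsf{logician}\sqsubseteq\forall\mathit{mentor}.\mathsf{logician}$. For every $j$, there are $\binom Nj\,j!\,(N-j)!=N!$ worlds with $j$ logicians. The proportion of logicians is uniform on $[0,1]$ in the limit, so the mixture in Theorem 3.4 can be continuous. After seeing $k$ logicians among $n$ random individuals, the belief that the next is a logician is $(k+1)/(n+2)$. This terminology yields Laplace's rule of succession.

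## 5 Discussion and Extensions

We close by examining which of our restrictions are necessary.

### 5.1 The Underlying Description Logic

P-CLASSIC bounds the number of fillers so that its tables and computations are finite. In our setting, a bound is needed for the semantics itself.

**Theorem 5.1:** *If the bound on neighbors is omitted, there are $\Gamma$ and $\varphi$ for which $\Pr_N(\varphi\mid\Gamma)$ converges along no residue class.*

*Proof.* Use disjoint concepts $A,B$, a concept $Q$, and three roles, with $A\sqcup B\sqsubseteq\forall R_i.\neg(A\sqcup B)$ for each role. Require that either $\#A=\#B$ and everything is in $Q$, or $\#A=\#B+1$ and nothing is in $Q$. Then $\varphi=\exists u\,Q(u)$ holds exactly when $k=\#(A\sqcup B)$ is even. The number of worlds with a given $k$ is

$$z_k=\binom Nk\binom{k}{\lfloor k/2\rfloor}8^{N^2-k^2},\qquad\text{so}\qquad \frac{z_{k+1}}{z_k}=\frac{N-k}{(\lfloor k/2\rfloor+1)\,8^{2k+1}}.$$

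Each ratio is at most $1/64$ of the preceding one. Given a residue class and a large $k$, choose $N$ in the class with $z_{k+1}/z_k\in[1/16,1/4]$. The terms then fall by a factor of at least 4 at each step away from $k$, so $z_k$ is at least $3/5$ of their sum. Taking $k$ even and odd gives probabilities at least $3/5$ and at most $2/5$. ∎

Like P-CLASSIC, our language omits same-as. That constructor could say that two bijective roles commute. Axioms describing a set of tiles would then have finite models, of arbitrarily large size, exactly when the tiles admit a periodic tiling. This is undecidable (Gurevich and Koryakov 1972), so the effective part of Theorem 3.2 would fail.

### 5.2 The Statistical Component

The uniform distribution can be replaced by a weighted one, as in Markov logic. Give finitely many concepts positive rational weights $\lambda_C$, and give a world the weight $\prod_C\lambda_C^{\#C}$. With $r$ at least the depth of these concepts, this changes only the constants $w_t$. The proofs of Theorems 3.2, 3.4, 4.1 and 4.2 use nothing about those constants except that they are positive rationals, so all four theorems extend.

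We make no claim of efficiency, since the number of types can be very large. We also leave open whether the hypothesis of Theorem 4.2 can be removed, and whether it is enough to bound the roles without bounding their inverses.

## Appendix A: Sums That Do Not Oscillate

Here *definable* means definable without parameters in $\mathbb R_{\exp}$. We use two published facts.

**(O1)** $\mathbb R_{\exp}$ is o-minimal (Wilkie 1996). Consequently (van den Dries 1998), each member of a definable family of subsets of the line is a union of a bounded number of points and intervals. Each member of a definable family of one-variable functions is continuously differentiable and monotone between a bounded number of definably chosen points. In particular, a definable function has a finite or infinite limit at infinity.

**(O2)** In an elementary extension of $\mathbb R_{\exp}$, every element definable from a tuple $u$ is a coordinate of a solution $z=(z_1,\dots,z_n)$ of $n$ equations that are polynomial over $\mathbb Z$ in $u,z,\exp u,\exp z$, with nonzero Jacobian in $z$ (Wilkie 1996; Jones and Wilkie 2008).

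Write $\alpha\approx_\varepsilon\beta$ if $\exp(-\varepsilon)\beta\le\alpha\le\exp(\varepsilon)\beta$. Throughout, $\varepsilon$ is a positive rational.

**Lemma A.1:** *Let $g(x,y)$ be definable and positive on a definable set $X\subseteq\mathbb R\times\mathbb R^d$. For every $\varepsilon$ there is a definable $G$ such that $G(y)\approx_\varepsilon\int_{X_y}g(x,y)\,dx$ whenever the integral is finite.*

*Proof.* For a definable function $A$, let $X_A$ be the subset of $X$ on which $\partial A/\partial x$ exists and is $\approx_\varepsilon g$. We claim that $X$ is covered by finitely many sets $X_A$ and finitely many definable graphs $x=h(y)$.

The claim suffices. Make the cover disjoint. For each $y$, the graphs contribute nothing, and the rest consists of a bounded number of points and intervals. Let $G(y)$ be the sum of the increments of the appropriate functions $A$ over these intervals.

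Suppose that the claim fails. By compactness, some elementary extension has a point $(x,y)\in X$ lying in no $X_A$ and on no such graph. Let $K$ be the field of elements definable from $(x,y)$, and $K_0$ the field of those definable from $y$. Then $x\notin K_0$. By (O1), any property of $x$ definable from $y$ holds throughout an interval around $x$ with endpoints in $K_0\cup\{\pm\infty\}$. Hence differentiation in $x$ is a well-defined derivation $u\mapsto u'$ on $K$, whose constants are $K_0$.

Call an element *finite* if its absolute value is bounded by an integer. Write $u\asymp v$ if $u/v$ and $v/u$ are both finite. We will find $A\in K$ with $A'\asymp g$. A suitable rational multiple of $A$ then has derivative $\approx_\varepsilon g$, a contradiction.

Call a nonzero $B\in K$ *free* if there is no $c\in K_0$ with $B\asymp c$. Put $B^\dagger=B'/B$, which is nonzero when $B$ is free. We first show:

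$$\text{if $B$ is free and $u$ is finite, then $u'/B^\dagger$ is infinitesimal.}\tag{$*$}$$

Otherwise $|u|\le M$ and $|u'|\ge|B^\dagger|/M$ for some integer $M$. These inequalities hold on an interval around $x$ as above, on which we may also assume that $u,B$ are continuously differentiable and $B,B'$ are nonzero. Choose $c\in K_0$ in that interval. Cauchy's mean value theorem gives $\big|\log|B(x)|-\log|B(c)|\big|\le2M^2$. Thus $B\asymp B(c)\in K_0$, a contradiction.

Apply (O2) to $g$. The solution $z$ is isolated, so its coordinates lie in $K$. The field $F=K_0(x,z,\exp x,\exp z)$ contains $g$ and has finite transcendence degree over $K_0$. Differentiating the equations and inverting the Jacobian shows that $F$ is closed under the derivation.

Suppose that $B_1,\dots,B_s\in F$ are free and no two of the $B_i^\dagger$ are related by $\asymp$. Then the $B_i$ are algebraically independent over $K_0$. For in a polynomial relation, two terms must be related by $\asymp$. Their quotient is $u=c\prod_iB_i^{n_i}\asymp1$, with $c\in K_0$ and some $n_i\ne0$. Then $u'=u\sum_in_iB_i^\dagger\asymp B_j^\dagger$ for some $j$, contrary to $(*)$.

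If $F$ has no free element, then $g\asymp c$ for some $c\in K_0$, and we take $A=cx$. Otherwise, the preceding paragraph shows that the elements $B^\dagger$, for free $B\in F$, have finitely many orders of magnitude. Choose a free $B_0\in F$ with $B_0^\dagger$ of the smallest order, and put $B=g/B_0^\dagger\in F$.

If $B\asymp c\in K_0$, take $A=c\log|B_0|$. If $B$ is free, then $u=B_0^\dagger/B^\dagger$ is finite, and $A=Bu$ satisfies

$$A'=BB^\dagger u+Bu'=g\,\big(1+u'/B_0^\dagger\big)\asymp g$$

by $(*)$. ∎

A sum can oscillate where an integral does not, because a narrow peak may drift across the integers. This is what happens in Theorem 5.1. We need a condition that excludes narrow peaks and is preserved by summation.

Let $\mathbb N$ include 0. A function $f:\mathbb N^d\to(0,\infty)$ is *tame* if for every $\varepsilon$ there is a definable $g$ with $g\approx_\varepsilon f$ on $\mathbb N^d$. It is *blunt* if there is a constant $\gamma\ge1$ such that

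$$\sqrt{f(k+v)f(k-v)}\;\ge\;\Big(1-\gamma\sum_{i:\,v_i\ne0}\frac1{k_i}\Big)f(k)$$

whenever $v\in\{-1,0,1\}^d$ and $k\pm v\in\mathbb N^d$.

**Lemma A.2:** *If $f(k_1,k_2,y)$ is tame and blunt, then so is $F(M,y)=\sum_{k_1+k_2=M}f(k_1,k_2,y)$.*

*Proof.* For bluntness, consider a direction $(v_0,v)$, and let $\sigma=\sum_{i:\,v_i\neq0}1/y_i$. If $v_0=0$, apply the Cauchy–Schwarz inequality to the sum. Otherwise we may assume that $v_0=1$. Let $\mathbf 1_1,\mathbf 1_2$ be the unit vectors. Summing over $k_1+k_2=M$ and over those $i\in\{1,2\}$ with $k_i\ge1$, we have

$$F(M+1,y+v)\ge\sum_{k,i}\frac{k_i}{M+1}f(k+\mathbf 1_i,y+v),$$

$$F(M-1,y-v)=\sum_{k,i}\frac{k_i}{M+1}f(k-\mathbf 1_i,y-v).$$

Indeed, each value of $f$ receives total weight at most 1 in the first line and exactly 1 in the second. By Cauchy–Schwarz, the geometric mean of the left sides is at least

$$\sum_{k,i}\frac{k_i}{M+1}\Big(1-\frac\gamma{k_i}-\gamma\sigma\Big)f(k,y)\;\ge\;\Big(1-\frac{2\gamma+1}{M}-\gamma\sigma\Big)F(M,y).$$

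For tameness, put $\phi(j)=f(j,M-j,y)$ and fix an integer $T\ge8\gamma$. Suppose that $M\ge2T$. Bluntness shows that the second differences of $\log\phi$ are at least $-16\gamma/T$ on $[T/2,M-T/2]$. So for $T\le j\le M-T$ and $1\le s\le\sqrt T$,

$$\phi(j+s)+\phi(j-s)\ge2\sqrt{\phi(j+s)\phi(j-s)}\ge2\exp(-8\gamma)\,\phi(j).$$

Summing over $s$ gives

$$\phi(j)\le\exp(8\gamma)\,F(M,y)/\sqrt T\qquad(T\le j\le M-T).\tag{1}$$

Take a definable $g\approx_\varepsilon f$, and abbreviate $g(x,M-x,y)$ to $g(x)$. Cut $[T,M-T]$ at its endpoints and at the points provided by (O1). The number of cuts has a bound $q$ that is independent of $M$, $y$ and $T$. Let $\mu$ be the largest value of $g$ at an integer of $[T,M-T]$.

Between consecutive cuts $\alpha<\beta$, the function $g$ is monotone. Its sum over the integers of $(\alpha,\beta)$ therefore differs by at most $3\mu$ from its integral over $[\alpha+1,\beta-1]$. On this last interval, which may be empty, $g$ is positive. Each cut that is an integer contributes at most $\mu$.

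Thus $\sum_{j=0}^Mg(j)$ differs by at most $4q\mu$ from the sum of these integrals and of the $2T$ terms with $j<T$ or $j>M-T$. By (1), we can choose $T$ so that $4q\mu\le\varepsilon F(M,y)$ for all $y$ and all $M\ge2T$. The $2T$ terms are definable, and Lemma A.1 approximates the integrals. The finitely many cases $M<2T$ are finite sums. We obtain a definable approximation to $F$ with relative error $O(\varepsilon)$. ∎

A *factorial term* on a set of integer vectors is a finite product of factors $w^{L}$, $L!$ and $1/L!$, where each $w$ is a positive rational and each $L$ is an affine function with values in $\mathbb N$ on that set. Write $|k|$ for the sum of the coordinates of $k$.

**Theorem A.3:** *If $f$ is a factorial term on $\mathbb N^d$ with $d\ge1$, then $M\mapsto\sum_{|k|=M}f(k)$ is tame. If $U(M)$ and $V(M)$ are, for large $M$, nonempty finite sums of shifts of such sequences, then $U(M)/V(M)$ converges in $[0,\infty]$. Given a decision procedure for $\mathbb R_{\exp}$, a finite limit can be computed to any precision.*

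*Proof.* The term $f$ is tame by Stirling's formula, using a rational approximation to $\sqrt{2\pi}$ and exact values for small factorials.

For bluntness, note that each $L$ has coefficients in $\mathbb N$. Its values at $k\pm v$ are $L+a$ and $L-a$, where $L=L(k)$ and $a\in\mathbb N$ is bounded. If $a>0$, then $L\ge k_i$ for some $i$ with $v_i\ne0$, and

$$1\le\frac{(L+a)!\,(L-a)!}{(L!)^2}\le\exp\Big(\frac{a^2}{L-a+1}\Big)\le\exp(a^3/L).$$

The factors $w^L$ cancel in the corresponding ratio. Hence $f$ is blunt, and $d-1$ applications of Lemma A.2 prove the first assertion.

For every $\varepsilon$, it follows that $U/V\approx_\varepsilon g$ for large $M$, with $g$ definable. By (O1), $g$ has a limit. If that limit is $0$ or $\infty$, then $U/V$ has the same limit. Otherwise the upper and lower limits of $U/V$ differ by a factor of at most $\exp(2\varepsilon)$. Letting $\varepsilon\to0$ proves convergence.

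With a decision procedure, the cover in Lemma A.1 and the bound $q$ in Lemma A.2 can be found by enumeration, because their correctness is first-order. The other constants are explicit. We can thus construct $g$ and locate its limit by bisection. ∎

## Appendix B: Counting Worlds

A *census* is a vector $n$ giving the number of individuals of each type. It is *balanced* if $L_e(n)=L_{\bar e}(n)$ for every $e$, and $L_e(n)$ is even whenever $e=\bar e$. Number the ports of each type. A *configuration* assigns types to the individuals and matches every port to another port of the reverse kind. The matched pairs are its *edges*. Once the types are assigned, the number of matchings is

$$\mathrm{Mat}(L)=\prod_{\{e,\bar e\}:\,e\ne\bar e}L_e!\ \prod_{e=\bar e}\frac{L_e!}{2^{L_e/2}\,(L_e/2)!}.$$

A configuration is *simple* if it has no loops or parallel edges. A simple configuration defines an interpretation, in which every individual really has its assigned type. To see this, suppose that the actual and assigned values of $c_i$ agree everywhere, for some $i<r$. The kind of each port specifies the assigned $c_{r-1}$, and hence the $c_i$, of the neighbor at that port. So the values of $c_{i+1}$ agree as well.

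Conversely, an interpretation with census $n$ arises from exactly $\prod_tw_t^{-n_t}$ simple configurations. With $N=|n|$, the number of such interpretations is therefore $W(n)s(n)$, where

$$W(n)=N!\,\prod_t\frac{w_t^{n_t}}{n_t!}\ \mathrm{Mat}(L(n))$$

and $s(n)$ is the probability that a uniform matching is simple.

The next lemma holds for any finite system of types and port kinds with at most $b$ ports per type. It uses the switching method (McKay 1985).

**Lemma B.1:** *There are computable $T$ and $s_0>0$ such that every balanced census has $s(n)=0$ or $s(n)\ge s_0$. Which case holds is computable from the numbers $\min(n_t,T)$. The second case holds whenever every $L_e(n)$ is zero or at least $T$.*

*Proof.* Match the pairs of kinds one at a time, beginning with all those for which $L_e<T$. This first stage involves only types with $n_t<T$, and it is determined by the truncated census. If it can have a simple outcome, the probability of one is at least $(T!)^{-E}$, where $E$ is the number of kinds.

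Now fix a simple partial configuration and a remaining kind with $L=L_e\ge T$. Call a new edge *bad* if it is a loop or is parallel to another edge. Each port lies on a bad edge with probability $O(b^2/L)$. The expected number of bad edges is thus at most an integer $c=c(b)$, and at least half of the matchings have at most $2c$ of them.

Let $Z_j$ be the number of matchings with $j$ bad edges, where $1\le j\le2c$. In such a matching, fix a bad edge joining a port $p$ of kind $e$ at $u$ to a port $q$ at $v$. For large $T$, there are at least $L/4$ new edges $p'q'$ that are not bad and have no end equal or adjacent to $u$ or $v$. With $p'$ of kind $e$, replace $pq,p'q'$ by $pq',p'q$. This reduces the number of bad edges.

The switch can be undone from its result and the ports $p,q$. There are at most $L$ choices for $p$. There are at most $b(b+1)$ choices for $q$, since $v$ is still equal or adjacent to $u$. Hence $Z_j\le4b(b+1)\sum_{i<j}Z_i$. It follows that a fraction at least $\frac12(1+4b(b+1))^{-2c}$ of the matchings have no bad edge. Multiplying these bounds over the kinds gives $s_0$. ∎

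Call a census *admissible* if it is the census of a world for $\Gamma$. By Lemma B.1, the admissible censuses are defined by a computable formula of Presburger arithmetic. Every subset of $\mathbb N^d$ defined by such a formula is a finite disjoint union of *pieces*

$$\{n^0+k_1p_1+\dots+k_lp_l:\ k\in\mathbb N^l\},$$

where the $p_i$ are linearly independent nonnegative integer vectors (Ginsburg and Spanier 1966; Ito 1969). A decomposition can be found by enumeration, since Presburger arithmetic is decidable.

Let $m$ be a common multiple of all the $|p_i|$. After splitting each $k_i$ into residue classes modulo $m/|p_i|$, we may assume that every $|p_i|$ equals $m$. A class $a$ is then live if some piece has $l\ge1$ and $|n^0|\equiv a$. Otherwise it contains only finitely many sizes of worlds.

Let $\mathbf E_N$ denote expectation in the following experiment. Choose an admissible census of size $N$ with probability proportional to $W(n)$, and then a uniform configuration with that census. The outcome is simple with probability at least $s_0$. Conditioned on being simple, it gives a uniformly random world.

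Fix $h\ge1$. The *ball* of an individual is the part of the configuration induced within distance $h$ of it, including types and port kinds. Loops and parallel edges count as cycles. For each isomorphism class $B$ of balls containing a cycle, let $X_B$ be the number of individuals whose ball is in $B$.

**Lemma B.2:** *There is a computable bound on the expectation of $5^{|X|}$ that holds for every balanced census.*

*Proof.* For $0\le a\le L$, we have $L!/(L-a)!\ge(L/3)^a$. For even $L\ge2a$, we similarly have $(L-1)(L-3)\cdots(L-2a+1)\ge(L/6)^a$. A specified set of edges is therefore present with probability at most the product of $6/L_e$ over those edges.

Consider an ordered list of $k$ vertex-disjoint oriented cycles, each of length at most $2h+1$. There are at most $c_1^k$ ways to choose their lengths, types and ports, for a computable $c_1$. A vertex of type $t$ can then be chosen in at most $n_t$ ways, and its outgoing edge has $L_e\ge n_t$. The expected number of lists is thus at most $c_2^k$, where $c_2=6^{2h+1}c_1$. So $k$ such cycles exist with probability at most $c_2^k/k!$.

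A ball containing a cycle contains one of length at most $2h+1$. Let $\beta$ bound the number of individuals within distance $2h$ of a given one. If $|X|\ge\beta k$, we can greedily choose $k$ disjoint balls with cycles. Hence $\Pr(|X|\ge\beta k)\le c_2^k/k!$, which proves the lemma. ∎

**Lemma B.3:** *Let $\psi\le1$ be a factorial term on the admissible censuses. Let $J$ be an event determined by the numbers $\min(n_t,T')$ for some $T'$, and let $\xi$ be a vector of natural numbers. Then $\mathbf E_N[\psi(n)\,1_J\,1_{X=\xi}]$ converges along each live class modulo $m$. Given a decision procedure for $\mathbb R_{\exp}$, the limit can be computed to any precision.*

*Proof.* By inclusion–exclusion,

$$1_{X=\xi}=\sum_{\alpha\ge\xi}(-1)^{|\alpha-\xi|}\prod_B\binom{\alpha_B}{\xi_B}\binom{X_B}{\alpha_B}.$$

The terms with $|\alpha|>A$ have total absolute value at most $2^{-A}5^{|X|}$. By Lemma B.2, we may truncate the series uniformly in $N$. It is therefore enough to treat $\prod_B\binom{X_B}{\alpha_B}$ in place of $1_{X=\xi}$.

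This product counts choices of centers with prescribed balls. For each choice, record the balls, all edges incident to them, and the ends of those edges. The result is a partial configuration $G$ of bounded size, with marked centers. Conversely, any embedding of $G$ that preserves types and ports certifies the prescribed balls. The product is thus a finite linear combination, with positive rational coefficients, of numbers of embeddings.

Suppose that $G$ has $g_t$ individuals of type $t$, and $L^G_e$ matched ports of kind $e$. Its expected number of embeddings is zero unless $n\ge g$, and is otherwise

$$\prod_t\frac{n_t!}{(n_t-g_t)!}\cdot\frac{\mathrm{Mat}(L(n)-L^G)}{\mathrm{Mat}(L(n))}.$$

Take $T''$ larger than $T'$ and every $g_t$. Subdivide each piece by either fixing $k_i$ at a value below $T''$ or requiring $k_i\ge T''$, for each $i$. This preserves $m$ and makes both $J$ and the condition $n\ge g$ constant on each new piece. Where they hold, the displayed expression times $\psi W$ is a factorial term. The censuses of size $N$ in a piece are those with $|k|=(N-|n^0|)/m$.

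The required expectation is consequently either zero for large $N$ or a ratio of the form in Theorem A.3. It is bounded by Lemma B.2, so that theorem gives both assertions. ∎

## Appendix C: Proofs of the Main Theorems

**Proof of Theorems 3.2 and 4.2.** We use Hanf's theorem in its effective form. On structures of degree at most $b$, a first-order sentence is equivalent to a computable Boolean combination of statements that at least $j$ individuals have a neighborhood of radius $h$ in a given isomorphism class (Fagin *et al.* 1995; Bollig and Kuske 2012). Take such a form for $\varphi$, with $h\ge1$ and largest threshold $j_0$. Apply Appendix B with $r\ge h$. This computes $m$ and the live classes.

The vector $X$ determines whether a configuration is simple. In a simple configuration, an acyclic neighborhood of radius $h$ is determined by the type of its center: unfold $c_h$, deleting the parent from each multiset of neighbors. The number of individuals of type $t$ with an acyclic neighborhood is $n_t$ minus the sum of the $X_B$ whose centers have type $t$.

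So when $|X|\le A$, the event that the configuration is simple and satisfies $\varphi$ is determined by $X$ and the numbers $\min(n_t,A+j_0)$. By Lemma B.2, the probability that $|X|>A$ tends to zero uniformly and effectively as $A$ grows. By Lemma B.3, both $\mathbf E_N[1_{\text{simple and }\varphi}]$ and $\mathbf E_N[1_{\text{simple}}]$ converge along each live class. Their ratio is $\Pr_N(\varphi\mid\Gamma)$, and its denominator is at least $s_0$. This proves convergence, and the effective part of Lemma B.3 gives Theorem 4.2. ∎

**Proof of Theorem 3.4.** Apply Appendix B with the depth $r$ fixed in Section 3 and with $h=1$. Fix a live class $a$.

*The type distribution converges.* Each product of nonnegative integer powers of the ratios $(n_t+1)/(N+1)$ is a factorial term bounded by 1. By Lemmas B.2 and B.3, its expectation conditioned on simplicity converges. Hence all moments of $n/N$ converge. Since $n/N$ lies in a compact set, its law has a limit $\nu_a$.

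*The limit is supported on $\mathcal M_a$.* Each infinite piece in class $a$ gives a simplex with vertices $p_i/m$, and $\Pi_a$ is the union of these simplices. Every admissible $n/N$ is within $O(1/N)$ of $\Pi_a$. Conversely, for large $N$ in the class, every point of $\Pi_a$ is within $O(1/N)$ of an admissible $n/N$. If $x\in\Pi_a$ is within $O(1/N)$ of $n/N$, Stirling's formula and Lemma B.1 give

$$\log\big(W(n)s(n)\big)=\tfrac12D(x)\,(N\log N-N)+N\,H(x)+O(\log N).$$

Let $D^*$ and $H^*$ be the values of $D$ and $H$ on $\mathcal M_a$, and fix an open neighborhood of that set. By compactness, there is a $\delta>0$ such that every point of $\Pi_a$ outside the neighborhood has $D\le D^*-\delta$ or $H\le H^*-\delta$. The corresponding censuses have exponentially small probability, and there are only polynomially many of them.

*The type distribution determines all concept frequencies.* Take any sequence of admissible censuses with $n/N\to x$. In a uniform configuration, choose two individuals independently and explore their surroundings to a fixed depth, one port at a time. Each starting individual has type $t$ with probability tending to $x_t$. If $x_t>0$, every port of that type has a kind $e$ with $L_e(x)>0$. Its partner belongs to an unseen individual with probability $1-O(1/N)$, and that individual has type $t'$ with probability tending to $d_{t'\bar e}\,x_{t'}/L_e(x)$.

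The two explorations therefore converge to independent trees generated by $\Delta_x$. By the first and second moments, the frequency of each ball of any fixed radius converges in probability to its probability under $\Delta_x$. This remains true after conditioning on simplicity, an event of probability at least $s_0$. Hence $\#C/N\to\Pr_x(C)$ in probability for every concept $C$.

Finally, couple the random censuses so that $n/N$ converges almost surely, by Skorokhod's representation theorem. Applying the last conclusion conditionally on the censuses proves the theorem. ∎

**Proof of Theorem 4.1.** Since $D$ is linear, its maximizers form a computable union of faces of the simplices above. Let $x$ lie in the relative interior of such a face. Omit the functions $x_t$ and $L_e$ that vanish identically on the face. The others are positive at $x$. Put

$$\ell_x(z)=\sum_tz_t\log\frac{w_t}{x_t}+\frac12\sum_eL_e(z)\log L_e(x).$$

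Then $H(x)=\ell_x(x)$. Both $\sum_tz_t$ and $D(z)$ are constant on the face. So for points $z,z'$ of the face, the derivative of $H$ at $x$ in the direction $z-z'$ is $\ell_x(z)-\ell_x(z')$. Thus $x$ is critical on the face exactly when $\ell_x$ has the same value at all its vertices, and this common value is then $H(x)$.

For a vertex $z$, the vector $mz$ is integral. Hence $\exp(2m\,\ell_x(z))$ is a rational function of $x$ with rational coefficients. Criticality and comparisons between critical values are therefore expressible in the ordered field of reals. Every point of $\mathcal M_a$ is critical on a face that contains it in its relative interior, so we obtain a formula defining $\mathcal M_a$.

For each possible support of $x$, the probability $\Pr_x(C)$ is a finite sum of products of table entries of $\Delta_x$, and so is a rational function. Tarski's quantifier elimination computes its infimum and supremum on $\mathcal M_a$ as algebraic numbers. By Theorem 3.4, the degree of belief lies between them. ∎

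**Proof of Theorem 3.5.** We use a coarser system of types. A type now consists of a p-class, a local description, and a number $i_R\le\beta$ of $R^-$-fillers for each role. For each role $R$ and target p-class $P'$, there is an outgoing kind of port and a reverse incoming kind.

Statements (1)–(3) fix the total for each kind. It is either zero or a positive constant times $N$. It is also at most $Nb_R\le\beta\,\#P'$, so incoming numbers with the required totals exist. By Lemma B.1, every such assignment has $s(n)\ge s_0$ for large $N$. In particular, worlds exist.

The number of matchings is the same for all these assignments, and so is the product of the factorials of the outgoing numbers. A uniform world is therefore obtained by conditioning the following experiment on simplicity:

- Choose the partition into p-classes uniformly.
- Within each p-class, distribute the prescribed local descriptions uniformly.
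- Independently of those descriptions, choose incoming numbers with the required totals, with probability proportional to $\prod_{u,R}1/i_R(u)!$.
- Match the ports uniformly.

In the unconditioned experiment, fix the partition and the incoming numbers. Explore the fillers of two random members of $P^*$ to the depth of $C$. Each outgoing port leads to an unseen member of the required p-class $P'$ with probability $1-O(1/N)$. The local description of that individual is a draw without replacement from those of $P'$, so its conditional law tends to $N_{P'}$.

The two explorations thus converge to independent runs of the process defined by $\Delta$. The first and second moments show that the frequency of $C$ in $P^*$ converges in probability to its P-CLASSIC probability. Conditioning on an event of probability at least $s_0$ preserves this convergence. ∎
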